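# Message Passing for Disjoint Paths with Restricted Terminal Pairings: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-sum belief propagation (BP) is known to find a unique minimum-weight system of disjoint paths when any source may be joined to any sink. We determine how far the pairing of the terminals can be restricted. The permitted pairs are the edges of a graph $H$ without isolated vertices, the network is undirected with positive weights, and BP starts from zero messages. An instance is *tight* if the optimal edge loads of its linear programming (LP) relaxation are unique and come from an integral solution. We prove that BP converges to the optimum on every tight instance if and only if $H$ is complete multipartite. In that case, $O((n+k)^2w_{max})$ iterations suffice for $k$ internally vertex-disjoint paths, $n$ vertices and integer weights at most $w_{max}$. For every other fixed $H$, there are tight instances with two paths on which BP converges to the unique worst solution, whose weight is $2^{\Omega(n)}$ times the optimum. For complete multipartite $H$ and integer weights, we also show that BP on a doubled network computes the optimal LP loads whenever they are unique, even if they are fractional.

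**Key words:** Belief propagation, Disjoint paths, Mader paths, Multiflow, Delta-matroid

## I. Introduction

The min-sum form of belief propagation (BP) is exact on trees. On graphs with cycles it solves a limited list of problems, usually under the assumption that an LP relaxation has a unique integral optimum. The list includes bipartite matching [4], $b$-matching [3], [16] and minimum cost flow [9]. Park and Shin [15] unified these results. Their criterion concerns binary variables that occur in at most two factors, and it requires that two feasible configurations of a factor can exchange at most two shared variables. A tight LP does not suffice in general: for independent sets, BP can have an incorrect fixed point although the LP is tight [17].

Dai, Guo, Gutin, Zhang and Zhang [5] studied BP for $k$ internally vertex-disjoint $s$–$t$ paths of minimum total weight in a digraph. They gave a bound of $O(n^2w_{max})$ iterations for integer weights and a unique optimum, and they extended their formulation to sources $s_1,\dots,s_k$ and sinks $t_1,\dots,t_k$. That extension does not record which source reaches which sink. Consequently it is a minimum cost flow problem, as is the $s$–$t$ problem, which is solvable in polynomial time [19] although [5] describes it as NP-hard. The problem does become NP-hard when $s_i$ must be joined to $t_i$ [8]. For prescribed pairs, one lets each edge carry the identity of its path. Such algorithms have been studied on random graphs and benchmarks [1], [6], without a convergence theorem.

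Many rules lie between free pairing and prescribed pairing. For instance, the terminals may belong to three companies, and each path may be required to join two different companies. This is the setting of Mader's path packing theorem [14]. We ask the following question.

*For which pairing rules does BP solve every instance with a tight LP relaxation?*

### A. Our Contributions

We describe the rule by a graph $H$ on the terminals. The answer is that $H$ must be complete multipartite, and that this suffices.

The positive result (Theorem 3.1) allows arbitrary demands and vertex capacities. It covers the undirected form of the problem in [5], perfect $b$-matching [3], and vertex-disjoint or edge-disjoint Mader paths. To our knowledge, it is the first convergence theorem for BP on a multicommodity routing problem of this kind. The criterion of [15] does not apply, because the variables are labels, and rerouting one half of a path changes the labels along the other half. We replace the usual alternating path by an exchange on the whole computation tree, which disturbs only two of its leaves.

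The negative result (Theorem 3.3) shows that, for every other $H$, BP can settle on the unique worst solution of a tight instance. Gutin, Yeo and Zverovich [10] found such behaviour in the greedy algorithm for the travelling salesman problem.

Complete multipartite graphs also form the dividing line in Karzanov's classification of minimum cost multiflows by fractionality [13]. That classification concerns denominators, and it does not imply our negative result, whose instances have an integral LP for all weights.

We use several ideas from earlier work. The exchange inequality in Lemma 4.2 is a weighted form of the Mader delta-matroid of Wahlström [20]. It rests on the linear representation of Mader paths [18], [22], and we claim no novelty for it. Projecting a change on the computation tree to a small perturbation of the LP solution follows [15], [16], and doubling the edges follows [15]. That BP can err because the computation tree counts edges unevenly is classical [21].

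## II. Preliminaries

### A. Problem Statement

Let $H$ be a simple graph without isolated vertices. Its vertex set $A$ is the set of *terminals*. The graph $H$ is *complete multipartite* if $A$ can be partitioned so that two terminals are adjacent exactly when they lie in different parts.

An instance of the problem $H$-DSP consists of:

- a loopless undirected graph $G=(V,E)$ with $A\subseteq V$ and $n=|V|$, where parallel edges are allowed;
- a weight $w_e>0$ for each edge;
- an integer demand $f_a\ge0$ for each terminal, such that $k=\frac12\sum_a f_a$ is a positive integer;
- an integer capacity $c_v\ge1$ for each $v\notin A$.

An *$H$-path* is a path of $G$ whose ends are adjacent in $H$ and whose inner vertices are not terminals. A *routing* is a set of edge-disjoint $H$-paths such that each terminal $a$ is an end of exactly $f_a$ paths and each $v\notin A$ lies on at most $c_v$ paths. The task is to find a routing of minimum total weight. When $c\equiv1$, the paths are internally vertex-disjoint.

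A *multiflow* assigns a number $z_P\ge0$ to each $H$-path $P$, subject to

$$x_e(z):=\sum_{P\ni e}z_P\le1\ \ (e\in E),\qquad \sum_{P\ni v}z_P\le c_v\ \ (v\notin A),\qquad \sum_{P\ni a}z_P\le f_a\ \ (a\in A).$$

We call $x(z)$ its *load vector* and write $|z|=\sum_Pz_P$. Then $|z|\le k$, with equality exactly when all demands are met. The relaxation is

$$\min\ w\cdot x(z)\quad\text{over all multiflows } z \text{ with } |z|=k. \tag{LP}$$

An instance is *tight* if there is a routing $\mathcal P^*$ whose edge incidence vector $x^*$ is the load vector of every optimal solution of (LP). We put

$$L=\min\Big\{|E|,\ k+\sum_{v\notin A}c_v\Big\}.$$

A path has one more edge than it has inner vertices, so $\|x(z)\|_1\le L$ for every multiflow $z$.

### B. Computation tree

Unrolling $G$ along the non-backtracking walks that start with an edge $r$ gives a tree, the *universal cover*. Its vertices and edges are *copies* of those of $G$ and inherit their data. The initial copy of $r$ is the *root*, and both of its ends have level $0$. For $Q\ge1$, the *computation tree* $T_r^Q$ consists of the vertices of level at most $Q$. Those of level $Q$ are its *boundary* vertices, and the others are *interior*.

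More generally, a *piece* is a finite subtree of the cover in which some leaves are declared to be boundary vertices, and every other vertex is interior and retains all its edges.

A *tree routing* of a piece is a set of edge-disjoint paths, each with at least one edge, that satisfies the following conditions.

- Each end of a path is an interior copy of a terminal or a boundary vertex. No inner vertex is a copy of a terminal.
- Each end has a *label* in $A$. An interior copy of $a$ has label $a$. The two labels of a path are adjacent in $H$.
- Demands and capacities are respected at all interior vertices, with demands met exactly.

At most one path ends at a boundary vertex. We say that the vertex has the label of that end, or is *empty* if there is no such path. Two tree routings *agree* at a boundary vertex if it has the same label in both or is empty in both.

Every routing $\mathcal P$ of $G$ has a *lift* to $T_r^Q$. Take all copies of its paths in the cover that have an edge in $T_r^Q$, and intersect them with $T_r^Q$. At a boundary end $p$, the part of the path from $p$ outwards is the *tail* at $p$; it may consist of $p$ alone. Label $p$ by the terminal at which its tail ends. The result is a tree routing that uses exactly the copies of the edges of $\mathcal P$.

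## III. Min-Sum BP Algorithm for $H$-DSP

### A. Factorized optimization problem

The *state* $\sigma_e$ of an edge $e=uv$ is either $0$, meaning unused, or a pair of labels $\sigma_e(u),\sigma_e(v)$ that are adjacent in $H$. Here $\sigma_e(u)$ names the terminal that the path reaches on the side of $u$. Put $\phi_e(0)=0$, and $\phi_e(\sigma_e)=w_e$ for $\sigma_e\ne0$.

Let $E_v$ be the set of edges at $v$. The factor $\psi_v$ is $0$ in the following cases and $+\infty$ otherwise.

- The vertex $v$ is a terminal, exactly $f_v$ edges of $E_v$ have nonzero states, and each of them has $\sigma_e(v)=v$.
- The vertex $v$ is not a terminal, and the edges of $E_v$ with nonzero states split into at most $c_v$ pairs $e=uv$, $e'=vu'$ with $\sigma_e(u)=\sigma_{e'}(v)$ and $\sigma_e(v)=\sigma_{e'}(u')$.

Then $H$-DSP amounts to minimizing $\sum_e\phi_e+\sum_v\psi_v$.

### B. Algorithm

**Algorithm 1** (Min-Sum BP for $H$-DSP)

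1. Set $m^0_{v\to e}\equiv0$ for all $v\in V$ and $e\in E_v$.
2. For $q=1,\dots,Q$, compute
$$m^q_{v\to e}(\sigma_e)=\min_{\sigma_{E_v\setminus e}}\Big\{\psi_v(\sigma_{E_v})+\sum_{e'=uv\in E_v\setminus e}\big(\phi_{e'}(\sigma_{e'})+m^{q-1}_{u\to e'}(\sigma_{e'})\big)\Big\}.$$
3. For each $e=uv$, choose any minimizer of the belief $b^Q_e=\phi_e+m^Q_{u\to e}+m^Q_{v\to e}$.
4. Return $\widehat x^Q$, where $\widehat x^Q_e=1$ if the chosen state is nonzero and $\widehat x^Q_e=0$ otherwise.

This is the ordinary synchronous algorithm, without damping or reinforcement. As in [1], the minimization in Step 2 reduces to a matching problem on $E_v$.

### C. Results

Suppose that (LP) is feasible and all its optimal solutions have the same load vector $x^*$. We call $(U,\rho)$ a *sharpness pair* if $U>0$, $0<\rho\le\min_ew_e$, and every multiflow $z$ satisfies

$$w\cdot x(z)+U\,(k-|z|)\ \ge\ w\cdot x^*+\rho\,\|x(z)-x^*\|_1. \tag{1}$$

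Such a pair always exists, by Lemma 4.6.

**Theorem 3.1:** Let $H$ be complete multipartite, and let a tight instance have a sharpness pair $(U,\rho)$. Then $\widehat x^Q=x^*$ for all $Q\ge U/\rho$. If the weights are integers, then $\widehat x^Q=x^*$ for all $Q\ge4L(2\,w\cdot x^*+1)$.

We have $w\cdot x^*\le Lw_{max}$, and $L\le n+k$ when $c\equiv1$. This gives the following bound, whose constant does not depend on $H$.

**Corollary 3.2:** For complete multipartite $H$, BP solves every tight instance with $c\equiv1$ and integer weights within $O((n+k)^2w_{max})$ iterations.

**Theorem 3.3:** Suppose that $H$ is not complete multipartite. For every $j\ge10$ there is a tight instance with $k=2$, $c\equiv1$, integer weights and $n=|A|+8j+20$ that has the following properties.

1. It has exactly two routings, of weights $64j+168$ and $2^j+8j+21$.
2. For all $Q\ge2n$, BP returns the edge set of the heavier routing.

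**Corollary 3.4:** BP converges to the optimum on every tight instance of $H$-DSP if and only if $H$ is complete multipartite.

## IV. Proof of Correctness and Convergence

The first lemma holds for every $H$.

**Lemma 4.1:** If $T_r^Q$ has a tree routing, then it has one of minimum weight that uses the root exactly when $\widehat x_r^Q=1$.

*Proof:* By induction on $q$, the message $m^q_{v\to e}(\sigma_e)$ is the minimum of $\sum\phi+\sum\psi$ on the subtree of depth $q$ hanging at $v$ away from $e$, with no factor at depth $q$. Thus $b_r^Q(\sigma)$ is the minimum weight of a state assignment on $T_r^Q$ that has state $\sigma$ at the root and satisfies every interior factor.

Following the pairs at non-terminal vertices splits the used edges of such an assignment into paths, since a tree has no cycles. The states along a path determine the labels of its ends, so we obtain a tree routing of the same weight. Conversely, every tree routing determines such an assignment. ■

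Next we prove the exchange inequality. Let $\Gamma$ be a finite graph with nonnegative edge weights and a set $\Pi$ of vertices called *ports*. Each port $p$ has an integer colour $\gamma_p$. For $Z\subseteq\Pi$, a *$Z$-system* is a set of vertex-disjoint paths whose set of ends is $Z$, such that each path joins ports of different colours and has no port as an inner vertex. Let $g(Z)$ be the minimum weight of a $Z$-system, or $\infty$ if there is none.

**Lemma 4.2:** If $g(X)$ and $g(Y)$ are finite and $o\in X\triangle Y$, then some $p\in(X\triangle Y)\setminus\{o\}$ satisfies
$$g(X\triangle\{o,p\})+g(Y\triangle\{o,p\})\le g(X)+g(Y).$$

*Proof:* Work in the exterior algebra over $\mathbb Q[\xi_e:e\in E(\Gamma)]$ with generators $\alpha_v,\beta_v$ for each non-port $v$ and one generator $\alpha_p$ for each port $p$. Put $\beta_p=\gamma_p\alpha_p$, and define
$$\omega_v=\alpha_v\beta_v,\qquad\langle u,v\rangle=\alpha_u\beta_v+\alpha_v\beta_u .$$
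These elements commute. Expanding, we obtain
$$\langle u,v\rangle\langle v,y\rangle=-\omega_v\langle u,y\rangle,\qquad\langle v,v\rangle=2\omega_v,\qquad\langle p,p'\rangle=(\gamma_{p'}-\gamma_p)\alpha_p\alpha_{p'}\quad(p,p'\in\Pi). \tag{2}$$

Let $\Omega=\sum_{v\notin\Pi}\omega_v+\sum_{e=uv}\xi_e\langle u,v\rangle$. Let $\Phi(Z)$ be the coefficient of $\prod_{v\notin\Pi}\omega_v\prod_{p\in Z}\alpha_p$ in
$$\exp\Omega=\prod_{v\notin\Pi}(1+\omega_v)\prod_{e=uv}\exp(\xi_e\langle u,v\rangle).$$

Consider the monomial $\xi^F$ of a multiset $F$ of edges. Each term of $\prod_{uv\in F}\langle u,v\rangle$ contains exactly $\deg_F(v)$ generators belonging to $v$. So $\xi^F$ can occur in $\Phi(Z)$ only if $F$ has degree $1$ on $Z$, degree $0$ on the other ports, and degree $0$ or $2$ elsewhere. Such an $F$ is a vertex-disjoint union of cycles and of paths with end set $Z$, where an edge taken twice counts as a cycle.

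By (2), a cycle contributes a nonzero constant factor, and a path from $p$ to $p'$ contributes $\pm(\gamma_{p'}-\gamma_p)$. Hence $\xi^F$ occurs exactly when the paths of $F$ form a $Z$-system.

For a polynomial $h$, let $\nu(h)$ be the least weight of a multiset $F$ such that $\xi^F$ occurs in $h$, with $\nu(0)=\infty$. Deleting cycles does not increase weight, so $\nu(\Phi(Z))=g(Z)$. Moreover, $\nu(hh')=\nu(h)+\nu(h')$ and $\nu(h+h')\ge\min\{\nu(h),\nu(h')\}$.

Let $B$ be the skew-symmetric matrix of the $2$-form $\Omega$, and let $N$ be the set of generators belonging to non-ports. Then $\Phi(Z)=\pm\operatorname{Pf}B[N\cup Z]$. We use the following identity [7]: if $I,J$ are index sets of odd size and $I\triangle J=\{i_1<\dots<i_m\}$, then
$$\sum_{t=1}^m(-1)^t\operatorname{Pf}B[I\triangle\{i_t\}]\ \operatorname{Pf}B[J\triangle\{i_t\}]=0.$$
The sets $X$ and $Y$ have even size, so we may take $I=N\cup(X\triangle\{o\})$ and $J=N\cup(Y\triangle\{o\})$. This gives
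$$\Phi(X)\Phi(Y)=\sum_{p\in(X\triangle Y)\setminus\{o\}}\pm\,\Phi(X\triangle\{o,p\})\,\Phi(Y\triangle\{o,p\}).$$
Applying $\nu$ proves the lemma. ■

**Lemma 4.3:** Let $H$ be complete multipartite. Let $\mathcal X,\mathcal Y$ be tree routings of a piece, and let $v$ be a boundary vertex that is empty in $\mathcal X$ and has label $b$ in $\mathcal Y$. Then there are tree routings $\mathcal X',\mathcal Y'$ and a boundary vertex $p\neq v$ such that:

- $w(\mathcal X')+w(\mathcal Y')\le w(\mathcal X)+w(\mathcal Y)$;
- $v$ has label $b$ in $\mathcal X'$ and is empty in $\mathcal Y'$;
- at all boundary vertices other than $v$ and $p$, $\mathcal X'$ agrees with $\mathcal X$ and $\mathcal Y'$ agrees with $\mathcal Y$.

*Proof:* We build a graph $\Gamma$ by giving each vertex of the piece a set of representatives.

- An interior copy of a non-terminal $y$ receives $c_y$ non-ports.
- An interior copy of a terminal $a$ receives $f_a$ ports with label $a$.
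- A boundary vertex receives one port for each label in $A$.

For each edge $e$ of the piece, add a non-port *midpoint*, and join it to all representatives of both ends of $e$ by edges of weight $w_e/2$. Colour each port by the part of $H$ that contains its label. Two ports then have different colours exactly when their labels are adjacent in $H$.

Let $X$ consist of all ports of interior vertices, together with the port of the appropriate label at each boundary vertex that is nonempty in $\mathcal X$. Define $Y$ from $\mathcal Y$ in the same way. Assigning distinct representatives to the paths at each vertex shows that $g(X)\le w(\mathcal X)$ and $g(Y)\le w(\mathcal Y)$.

Conversely, let $Z$ contain all ports of interior vertices, and consider a $Z$-system. Discard every path whose ends represent the same vertex. By the colour condition, this can only be a boundary vertex. Each remaining path projects to a walk between two distinct vertices of the piece. Replace it by the unique path between them, all of whose edges and vertices the walk visits.

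The midpoints guarantee that the new paths are edge-disjoint. Their inner vertices were visited at non-ports, so they are copies of non-terminals and their capacities are respected. We obtain a tree routing of no greater weight. In it, a boundary vertex with no port in $Z$ is empty, and one with exactly one port in $Z$ has the label of that port.

Now apply Lemma 4.2, where $o$ is the port of $v$ with label $b$. This is the only port of $v$ in $X\cup Y$, and all ports of interior vertices lie in $X\cap Y$. So the second port given by Lemma 4.2 belongs to a boundary vertex $p\ne v$. Converting minimum-weight systems for the two new port sets into tree routings gives $\mathcal X'$ and $\mathcal Y'$. ■

**Lemma 4.4:** Let $H$ be complete multipartite, and let $\mathcal X,\mathcal Y$ be tree routings of $T_r^Q$, exactly one of which uses the root. Then there are tree routings $\mathcal X',\mathcal Y'$ such that:

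- $w(\mathcal X')+w(\mathcal Y')\le w(\mathcal X)+w(\mathcal Y)$;
- $\mathcal X'$ uses the root exactly when $\mathcal X$ does not, and likewise for $\mathcal Y'$ and $\mathcal Y$;
- at all but at most two boundary vertices, $\mathcal X'$ agrees with $\mathcal X$ and $\mathcal Y'$ agrees with $\mathcal Y$.

*Proof:* By symmetry, assume that $\mathcal Y$ uses the root $uv$. Let $b$ be the label of the end of that path on the side of $v$. Let $S_u$ be the piece formed by the root and everything on the side of $u$, with $v$ declared a boundary vertex. Define $S_v$ symmetrically.

Restrict $\mathcal X$ and $\mathcal Y$ to $S_u$, giving $v$ the label $b$ in $\mathcal Y$, and apply Lemma 4.3. We obtain $\mathcal X'_u$ and $\mathcal Y'_u$. The path of $\mathcal X'_u$ through the root has, at its other end, a label $a'$ adjacent to $b$.

Next restrict $\mathcal X$ and $\mathcal Y$ to $S_v$, giving $u$ the label $a'$ in $\mathcal Y$. This is allowed because $a'b\in E(H)$. Lemma 4.3 gives $\mathcal X'_v$ and $\mathcal Y'_v$. The path of $\mathcal X'_v$ through the root has, at its other end, a label $b'$ adjacent to $a'$.

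Glue $\mathcal X'_u$ and $\mathcal X'_v$ along the root. The glued path has labels $a'$ and $b'$, so the result $\mathcal X'$ is a tree routing. Put $\mathcal Y'=\mathcal Y'_u\cup\mathcal Y'_v$. Adding the two weight inequalities and subtracting $w_r$ from both sides completes the proof. ■

We now turn to the LP, starting with sharpness pairs. We use the following theorem of Babenko and Karzanov [2, Theorem 2.1 and the remark after it]. Consider an undirected graph with a terminal set, nonnegative integer vertex capacities and nonnegative rational vertex costs. For every rational $\lambda\ge0$, among the feasible fractional packings of paths between distinct terminals, some half-integral packing maximizes $\lambda\cdot\text{value}-\text{cost}$.

**Lemma 4.5:** Let $H$ be complete multipartite, $w'\in\mathbb Q_{\ge0}^E$ and $\lambda\in\mathbb Q_{\ge0}$. Then some half-integral multiflow minimizes $w'\cdot x(z)-\lambda|z|$ over all multiflows.

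*Proof:* Subdivide each edge $e$ by a vertex of capacity $1$ and cost $w'_e$. Give the original vertices cost $0$ and capacity $f_a$ or $c_v$. For each part of $H$, add a new vertex of cost $0$ and capacity $2k$, adjacent to the members of that part. Take the new vertices as the terminals in the theorem of [2].

Every multiflow extends to a packing with the same value and cost. Conversely, on a path between distinct new vertices, some two consecutive visits to $A$ lie in different parts. The path therefore contains a subdivided $H$-path, and passing to it increases neither cost nor load. So a half-integral optimal packing yields the required multiflow. ■

**Lemma 4.6:** Suppose that (LP) is feasible and all its optimal solutions have load vector $x^*$. Then a sharpness pair exists. If $H$ is complete multipartite and the weights are integers, then (LP) has a half-integral optimal solution, and
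$$U=2\,w\cdot x^*+1,\qquad\rho=\frac1{4L}$$
is a sharpness pair.

*Proof:* The left side of (1) minus its right side is concave in $z$. It therefore suffices to check (1) at the finitely many vertices of the polytope of multiflows. A vertex with $|z|=k$ has $x(z)=x^*$ or $w\cdot x(z)>w\cdot x^*$, so a small $\rho$ works for all such vertices. A large $U$ then works for the others.

Now assume the additional hypotheses. By (1), for a large integer $\lambda$ the minimizers of $w\cdot x(z)-\lambda|z|$ are optimal for (LP). By Lemma 4.5, one of them is half-integral. In particular, $w\cdot x^*\in\frac12\mathbb Z$.

Take $U$ and $\rho$ as stated. Since $\|x-x^*\|_1$ is the maximum of $\theta\cdot(x-x^*)$ over $\theta\in\{\pm1\}^E$, Lemma 4.5 with $w'=w-\rho\theta$ shows that it suffices to check (1) for half-integral $z$. For these, $\rho\|x(z)-x^*\|_1\le2L\rho=\frac12$. If $|z|=k$, then $x(z)=x^*$ or $w\cdot x(z)\ge w\cdot x^*+\frac12$. If $|z|<k$, then $U(k-|z|)\ge U/2=w\cdot x^*+\frac12$. In each case (1) holds. ■

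The last lemma bounds what can be gained by disturbing two boundary vertices. It allows paths to be rerouted anywhere in the tree.

**Lemma 4.7:** Let a tight instance have a sharpness pair $(U,\rho)$, and let $\mathcal X$ be the lift of $\mathcal P^*$ to $T_r^Q$. Let $\mathcal X'$ be a tree routing that agrees with $\mathcal X$ at all but at most two boundary vertices. If $\Delta$ is the set of edges used by exactly one of $\mathcal X$ and $\mathcal X'$, then
$$w(\mathcal X')\ge w(\mathcal X)+\rho|\Delta|-2U.$$

*Proof:* Put $w'_e=w_e+\rho$ if $x^*_e=1$, and $w'_e=w_e-\rho$ otherwise. Then $w'\ge0$. Since loads lie in $[0,1]$, inequality (1) becomes
$$w'\cdot(x(z)-x^*)+U(k-|z|)\ge0. \tag{3}$$
In the same way, $w'(\mathcal X')-w'(\mathcal X)=w(\mathcal X')-w(\mathcal X)-\rho|\Delta|$. It remains to show that this quantity is at least $-2U$.

Let $\mathcal X$ have $N$ paths. Discard the paths of $\mathcal X'$ that end at an exceptional boundary vertex. At least $2N-2$ ends of $\mathcal X'$ are not exceptional, and at most two of these belong to discarded paths. So at least $N-2$ paths remain.

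At each of their boundary ends, append the tail that $\mathcal X$ has there. The labels agree, so projection to $G$ gives walks between $H$-adjacent terminals with no terminal inside. Shorten each walk to an $H$-path, and let $z'$ count the resulting paths with multiplicity. Let $z''$ count the projections of the $N$ paths of $\mathcal X$ with their tails. These are paths of $\mathcal P^*$.

Let $z^*$ be the indicator vector of $\mathcal P^*$. We claim that
$$z=z^*+\varepsilon(z'-z'')$$
is a multiflow for small $\varepsilon>0$. Nonnegativity holds because $z''$ is supported on $\mathcal P^*$. Constraints that are slack at $z^*$ also remain valid.

Consider an edge or vertex whose constraint holds with equality at $z^*$. Then $\mathcal X$ saturates every copy of that edge in the tree, or every interior copy of that vertex. So the remaining paths of $\mathcal X'$ use those copies no more often than $\mathcal X$ does. Also, the tails used for $z'$ form a subfamily of those used for $z''$. Hence $z'$ places no more load on that edge or vertex than $z''$ does, which proves the claim.

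We have $k-|z|\le2\varepsilon$. Since $w'\ge0$, we also have $w'\cdot(x(z)-x^*)\le\varepsilon\,(w'(\mathcal X')-w'(\mathcal X))$. Now (3) gives $w'(\mathcal X')-w'(\mathcal X)\ge-2U$. ■

*Proof of Theorem 3.1:* Let $Q\ge U/\rho$, and suppose that $\widehat x^Q_r\ne x^*_r$. Let $\mathcal X$ be the lift of $\mathcal P^*$ to $T_r^Q$. By Lemma 4.1, there is a minimum-weight tree routing $\mathcal Y$ such that exactly one of $\mathcal X,\mathcal Y$ uses the root. Take $\mathcal X',\mathcal Y'$ from Lemma 4.4. As $w(\mathcal Y')\ge w(\mathcal Y)$, we have $w(\mathcal X')\le w(\mathcal X)$.

Let $\Delta$ be as in Lemma 4.7. It contains the root. It also has even degree at every interior vertex, because every tree routing has degree $f_a$ at an interior copy of a terminal $a$ and even degree at an interior copy of a non-terminal. We can therefore follow $\Delta$ from each end of the root down to the boundary, and so $|\Delta|\ge2Q+1$. Lemma 4.7 gives
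$$w(\mathcal X')\ge w(\mathcal X)+\rho(2Q+1)-2U>w(\mathcal X),$$
a contradiction. The bound for integer weights follows from Lemma 4.6. ■

## V. Proof of Convergence to the Worst Solution

Suppose that $H$ is not complete multipartite. Then it has an edge $s_1t_1$ and a vertex $s_2$ adjacent to neither $s_1$ nor $t_1$. Let $t_2$ be a neighbour of $s_2$. These four terminals are distinct, and we give each of them demand $1$. All other terminals have demand $0$ and are isolated in $G$.

Put $\ell=4j+9$ and $K=4\ell+6$. Add two vertices $u,v$, called *hubs*, and let $c\equiv 1$. The graph $G$ is the edge-disjoint union of two routings.

- $\mathcal P^*$ consists of the paths $s_1ut_1$ and $s_2vt_2$. Its four edges have weight $K$.
- $\mathcal P'$ consists of the path $s_1vt_1$ and a second path, formed by the edge $s_2u$ and a *thread* of $2\ell+1$ edges from $u$ to $t_2$. The middle edge of the thread is *heavy* and has weight $2^j$. All other edges of $\mathcal P'$ have weight $1$.

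Thus $n=|A|+8j+20$, $w(\mathcal P^*)=64j+168$ and $w(\mathcal P')=2^j+8j+21$. For $j\ge10$, we have $w(\mathcal P^*)<w(\mathcal P')$.

In a feasible solution of (LP), the paths from $s_2$ must end at $t_2$, and they saturate $t_2$. All other paths therefore join $s_1$ to $t_1$. Each of the two pairs has one route through each hub, and each hub has capacity $1$. It follows that the feasible solutions are exactly the convex combinations of $\mathcal P^*$ and $\mathcal P'$. So the instance is tight and has exactly two routings.

Fix a root $r$ and $Q\ge3\ell$. The *height* of a vertex of $T_r^Q$ is $Q$ minus its level. Let $\mathcal Y$ be any tree routing, and let $D$ be the set of copies of edges of $\mathcal P^*$ that it uses. We use two facts.

**(a)** An interior copy of a terminal uses exactly one of its two edges.

**(b)** A hub copy of height at least $2$ cannot use both its edge to $s_2$ and an edge to $s_1$ or $t_1$. Otherwise these edges would form a path whose labels are not adjacent in $H$.

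Call a copy of $v$ *flipped* if $\mathcal Y$ uses its edge to $s_2$. There are at most $|D|$ flipped vertices. From a copy of $v$ of height at least $4$ there start two walks, of types
$$v,\,s_1,\,u,\,s_2,\,v\qquad\text{and}\qquad v,\,t_1,\,u,\,s_2,\,v.$$
Applying (a), then (b), then (a) gives a third fact.

**(c)** If the first edge of such a walk is unused, then its last vertex is flipped.

**Lemma 5.1:** The heavy edges of $T_r^Q$ that $\mathcal Y$ does not use have total weight at most $3|D|$.

*Proof:* Call a flipped vertex *high* if its height is at least $4j+4$. By (b) and (c), both walks from a flipped vertex of height at least $4$ end at flipped vertices. At least one of these walks runs downwards. Its last vertex is entered from its parent by the edge from $s_2$, so both walks from that vertex run downwards, and this property persists.

Hence a high flipped vertex has at least $2^j$ flipped descendants exactly $4j+4$ levels below it. These sets of descendants are disjoint for distinct vertices. So there are at most $|D|/2^j$ high flipped vertices.

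Consider an unused heavy edge and the copy of the thread that contains it. That copy has an end $y$ of height at least $\ell$. If the copy does not contain the root, take its upper end. Otherwise, both ends have height at least $Q-2\ell\ge\ell$. The vertices strictly between $y$ and the heavy edge, and the nearer end of that edge, are interior non-terminals of degree $2$. So the thread edge at $y$ is unused. There are two cases.

- If $y$ is a copy of $u$, then by (b) its edge to $s_2$ has no possible partner and is unused. By (a), there is a flipped vertex at distance $2$ from $y$.
- If $y$ is a copy of $t_2$, then by (a) it uses its edge to a copy of $v$. That copy leaves at least one of its edges to $s_1,t_1$ unused. By (c), there is a flipped vertex at distance $5$ from $y$.

In both cases the flipped vertex has height at least $\ell-5=4j+4$, so it is high. Reversing the walks shows that a given flipped vertex arises from at most three vertices $y$. Each $y$ lies on only one copy of the thread. Thus at most $3|D|/2^j$ heavy edges are unused. ■

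Let $\mathcal Y_0$ be the lift of $\mathcal P'$, with the paths that have both ends on the boundary deleted. This is a tree routing.

**Lemma 5.2:** The edges of weight $1$ that are used by $\mathcal Y_0$ but not by $\mathcal Y$ number at most $(4\ell+2)|D|$.

*Proof:* Suppose that $\mathcal Y$ misses an edge of a path $P\in\mathcal Y_0$. Start at an end of $P$ that is an interior terminal copy, and follow $P$ up to the first missed edge. The vertex reached is interior, so its constraint forces $\mathcal Y$ to use an edge there that is not on $P$. Every such edge is a copy of an edge of $\mathcal P^*$, and hence lies in $D$.

The paths of $\mathcal Y_0$ are vertex-disjoint, so each edge of $D$ meets at most two of them. Each path has at most $2\ell+1$ edges of weight $1$, and the bound follows. ■

*Proof of Theorem 3.3:* Statement 1 and tightness were established above. By Lemmas 5.1 and 5.2, every tree routing $\mathcal Y$ satisfies
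$$w(\mathcal Y)\ge w(\mathcal Y_0)+K|D|-3|D|-(4\ell+2)|D|=w(\mathcal Y_0)+|D|.$$
So a minimum-weight $\mathcal Y$ has $D=\emptyset$. By the same lemmas, it then uses every edge of $\mathcal Y_0$.

If $r$ is an edge of $\mathcal P^*$, the root is therefore unused. If $r$ is an edge of $\mathcal P'$, the lifted path through the root has at most $2\ell+2$ edges. Its ends are then interior, so it belongs to $\mathcal Y_0$ and the root is used. By Lemma 4.1, BP returns the edge set of $\mathcal P'$ for all $Q\ge3\ell$. Finally, $3\ell\le2n$. ■

## VI. Extensions

### A. The version with a fractional optimum

For complete multipartite $H$, a local change of the network removes the integrality assumption. Given an instance with integer weights, put $M=4L+1$. The *doubled instance* has demands $2f$ and capacities $2c$. Each edge $e$ is replaced by parallel edges $e^1,e^2$ of weights $Mw_e$ and $Mw_e+1$.

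**Theorem 6.1:** Let $H$ be complete multipartite and let the weights be integers. Suppose that (LP) is feasible and all its optimal solutions have the same load vector $x^*$. Then BP on the doubled instance satisfies
$$\tfrac12\big(\widehat x^Q_{e^1}+\widehat x^Q_{e^2}\big)=x^*_e\qquad\text{for all }e\in E$$
from some iteration $Q=O(L^3w_{max})$ onwards.

*Proof:* Let $y$ be the load vector of a feasible solution of the doubled LP. Identifying $e^1$ with $e^2$ and halving gives a feasible solution of (LP) with loads $x_e=\frac12(y_{e^1}+y_{e^2})$. The weight of $y$ is $2M\,w\cdot x+\sum_ey_{e^2}$. Writing $t^+=\max\{t,0\}$, we have
$$y_{e^2}\ge(2x_e-1)^+\ge(2x^*_e-1)^+-2|x_e-x^*_e|.$$
By Lemma 4.6, the weight of $y$ is therefore at least
$$2M\,w\cdot x^*+\sum_e(2x_e^*-1)^++\Big(\frac{M}{2L}-2\Big)\|x-x^*\|_1 .$$
The last coefficient is positive. So the weight is at least the sum of the first two terms, with equality only if $x=x^*$ and $y_{e^2}=(2x^*_e-1)^+$ for all $e$. These conditions determine $y$.

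A routing attains this value. Take twice a half-integral optimal solution of (LP), which exists by Lemma 4.6. For each edge $e$, send the first path that uses it through $e^1$ and the second, if any, through $e^2$. Hence the doubled instance is tight.

Its parameter $L$ is twice the original one, and its optimal weight is at most $2L(Mw_{max}+1)$. Theorem 3.1 now gives the result. ■

### B. The version on digraphs

Let $G$ be a digraph, and let $H$ be a bipartite graph between sources and sinks, without isolated vertices. Paths must be directed from a source to a sink. Accordingly, a nonzero state of an arc names a source on the side of its tail and a sink on the side of its head. A complete bipartite $H$ gives the free pairing considered in [5]. No other rule admits a convergence theorem for all tight instances.

**Theorem 6.2:** If $H$ is not complete bipartite between the sources and the sinks, then the conclusions of Theorem 3.3 hold for the directed problem, on acyclic digraphs.

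*Proof:* Choose a source $s_2$ and a sink $t_1$ that are not adjacent in $H$. Let $s_1$ be a neighbour of $t_1$, and $t_2$ a neighbour of $s_2$. These four terminals satisfy the assumptions of Section V. Take the instance built there, and direct every path of $\mathcal P^*$ and $\mathcal P'$ from $s_i$ to $t_i$. The resulting digraph is acyclic and has the same feasible LP solutions.

Every directed tree routing is an undirected tree routing, and $\mathcal Y_0$ is directed. The proof of Theorem 3.3 therefore applies unchanged. ■

## VII. Conclusions

For disjoint paths in undirected networks with positive weights, tightness of the LP guarantees that min-sum BP is correct exactly when the permitted pairs form a complete multipartite graph. For these graphs, any disagreement at the root of the computation tree can be exchanged while disturbing only two boundary vertices. For all other graphs, one rerouted path can force exponentially many further changes, and this can hold BP at the worst solution.

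Two questions remain open. We have not determined whether, for complete multipartite $H$, BP can converge to a non-optimal routing on an instance that is not tight. It is also natural to give each pair of terminals a cost, in place of permitting or forbidding it, and to ask which cost functions preserve Theorem 3.1.
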